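\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gamh}{\widehat{\gamma}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Gap}{\textsc{Gap}}
\newcommand{\hyp}{\mathsf{NP}\not\subseteq\mathsf{BPP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tb}{\overline{T}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exa}{Example}

\title{The price of tractable Bayesian updating,\\
with applications to change point detection in networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

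\begin{document}
\maketitle

\begin{abstract}
We determine how much of the convergence rate of a sequential posterior
must be lost by a polynomial-time approximation that keeps its false alarm
guarantee. For binary graphical models built from any finite library of
observation channels, with private data at every node, there is a dichotomy.
If the Kullback--Leibler divergences of the channels satisfy an explicit
submodularity condition, a streaming algorithm comes arbitrarily close to
the Bayes rate on every network. Otherwise every polynomial-time algorithm
loses a constant factor, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Under the
Unique Games Conjecture, the best factor is exactly the integrality gap of a
semidefinite program. We apply the theory to the detection of rare multiple
change points from streams shared by up to $k$ nodes. The best delay that can
be guaranteed in polynomial time is, to first order, $k-1$ times the Bayes
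delay. In particular, nothing is lost on graphs, whatever their cycles and
degrees.
\end{abstract}

\section{Introduction}

A posterior probability that is updated along a data stream has two useful
properties. It converges to the truth exponentially fast, and it can be taken
at face value: acting when it first exceeds $1-\alpha$ is wrong with
probability at most $\alpha$. Bayesian change point detection~\cite{Shi78}
rests on both. In a large graphical model the exact update is out of reach
and has to be approximated. Amini and Nguyen~\cite{AN13a} described exact and
approximate updates as iterated random functions, and proved geometric
convergence of a mean-field message-passing algorithm for multiple change
points. Their rate bound for this algorithm is weaker than their bound for
the exact update, and its false alarms are not analyzed. This raises a
question that is not tied to one algorithm. Can a tractable approximation
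keep both properties of the posterior, and if not, how much must it give up?

In this paper we answer the question for binary latent variables observed
through any fixed finite library of channels, when each variable has a
private stream. We require the false alarm guarantee and ask for the best
rate attainable in polynomial time. The Bayes rate is attainable precisely
when the library passes a finite test, and then the local polytope relaxation
from the theory of message passing is enough to attain it. For all other
libraries a constant factor is lost, and we identify that factor. In the
multiple change point problem with streams shared by up to $k$ nodes it
equals $k-1$, both for the rate and for the expected delay. Estimation is
easy in all these models, since logarithmically many private observations
reveal every variable. The difficulty lies in deciding how confident one may
be.

Without computational constraints, optimal rates of sequential tests have
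been studied since Chernoff~\cite{Che59}; see~\cite{DS26} for a general
treatment. For multiple change points on a graph, Amini and
Nguyen~\cite{AN13b}, following Rajagopal et al.~\cite{RNEV10}, proved that
thresholding the exact posterior is asymptotically optimal for a fixed
network and prior, and showed how to compute it on trees. Evaluating or
approximating a prescribed posterior probability is NP-hard in
general~\cite{Coo90,DL93}. This does not say what a procedure that computes
something else can achieve on data drawn from the model. Tradeoffs between
time and sample size have been derived from NP-hardness for specially built
concept classes~\cite{BKST25}, and ruled out for certain combinatorial
bandits~\cite{TWPL23}. We know of no earlier classification of the graphical
models in which such a tradeoff occurs. Our proofs connect the question to
valued constraint satisfaction. The dichotomy adapts ideas of Cohen et
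al.~\cite{CCJK06} and of Thapper and \v{Z}ivn\'y~\cite{TZ16}. The exact
constants use theorems of Raghavendra~\cite{Rag08} and of Khot and
Regev~\cite{KR08}, which assume the Unique Games Conjecture
(UGC)~\cite{Kho02}. A proof of the UGC has recently been
announced~\cite{OAI26}. We keep it as an explicit hypothesis where it is
needed; the dichotomy does not use it.

Sections~\ref{sec:setup} and~\ref{sec:general} give the setting and the
general results. Section~\ref{sec:mcp} treats the multiple change point
problem. The general theorems are proved in Section~\ref{sec:proof:main}, and
the algorithm is analyzed in Section~\ref{sec:proof:alg}. A lower bound on
the delay is proved in the appendix.

\section{Approximate posterior updates and their rates}\label{sec:setup}

Let $V=\{1,\dots,d\}$. Node $i$ has a change time
$\lambda_i\in\nats\cup\{\infty\}$ and a state $Z_i^n:=1\{\lambda_i\le n\}$.
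Under the \emph{static prior}, $\lambda$ is uniform on $\{1,\infty\}^V$, so
that $Z^n$ is a fixed unknown parameter. Geometric priors are considered in
Section~\ref{sec:mcp}.

A \emph{channel} of arity $k$ is a family of laws $W(\cdot\mid z)$,
$z\in\{0,1\}^k$, on a finite alphabet, with positive rational probabilities.
It is \emph{private} if $k=1$ and its two laws differ. A \emph{library}
$\Gamma$ is a finite set of channels, at least one of them private. A
\emph{network} is a list of $N\ge2$ streams. Each stream $e$ consists of a
channel $W_e\in\Gamma$ and a tuple of nodes, and emits
$X_e^n\sim W_e(\cdot\mid Z_e^n)$ at time $n$. Observations are independent
given $\lambda$. Streams may be repeated, and so may nodes within a tuple.
Every node has at least one private stream, so $d\le N$. We write
$\pr_\lambda$ for the law of the data given $\lambda$, and $\pr_z$ for their
law when $Z^n=z$ for all $n$.

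Fix a target node $j$, and let $\gamma^n$ be the posterior probability of
$Z_j^n=1$ given the data up to time $n$. For states $z,y\in\{0,1\}^V$ with
$z_j=1$, put
\begin{align*}
 D_e(z,y):=\KL\big(W_e(\cdot\mid z_e)\,\|\,W_e(\cdot\mid y_e)\big),
 \qquad
 I(z):=\min_{y:\,y_j=0}\ \sum_e D_e(z,y).
\end{align*}
Under the static prior, the law of large numbers gives
$-n^{-1}\log(1-\gamma^n)\to I(z)$, $\pr_z$-almost surely. We call $I(z)$ the
\emph{Bayes rate}. Throughout, $c$ and $C$ denote positive constants that
depend only on $\Gamma$, and $\kappa>0$ is a rational lower bound for the
nonzero divergences within channels of $\Gamma$. Thus $\kappa\le I(z)\le CN$.

In the formalism of~\cite{AN13a}, $\gamma^n$ is a marginal of the iteration
$Q_n=q_{\theta_n}(T(Q_{n-1}))$, where $q_\theta$ is Bayes' rule with
likelihood $\theta$ and $T$ is the prior transition. Approximations arise by
changing $T$. We allow any algorithm, possibly randomized, that maps the
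network and the data to a number $\gamh^n$, reported as
$L_n:=-\log(1-\gamh^n)$. Speed alone is no merit, since $\gamh^n\equiv1$
converges at once. We call the algorithm \emph{valid} under a prior if
\begin{align}\label{eq:valid}
 \pr\big(L_n\ge x\ \text{ for some } n<\lambda_j\big)\le e^{-x}
 \qquad\text{for all } x>0 .
\end{align}
This says that stopping when $\gamh^n\ge1-\alpha$ has false alarm probability
at most $\alpha$, as it does for the exact posterior.

\begin{defn}
An algorithm has \emph{loss at most} $r\ge1$ if there is a polynomial $p$
such that
\[
 \pr_z\big(L_n\ge nI(z)/r\big)\ge 2/3
\]
for every network, every $z$ with $z_j=1$, and every $n\ge p(N)$. The
\emph{price} $r^*(\Gamma)\in[1,\infty]$ is the infimum of the losses of
algorithms that are valid under the static prior and compute $L_n$ in time
polynomial in $N$ and $n$.
\end{defn}

These requirements are weak, which strengthens the lower bounds. The
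algorithm that matches them satisfies much more
(Proposition~\ref{prop:alg}).

\section{General theory of attainable rates}\label{sec:general}

Write an alternative to $z$ as $y=z\oplus u$, so that $u_j=1$, and call $z_i$
the \emph{type} of a node $i\ne j$. The contribution of a stream to $I(z)$ is
then one of finitely many functions of $u$. To list them, take a channel
$W\in\Gamma$ of arity $k$ and a word $a\in\{0,1,*\}^k$, whose stars mark the
positions occupied by $j$. The corresponding \emph{cost table} is the
function of the unstarred coordinates given by
\[
 \psi(u):=\KL\big(W(\cdot\mid z)\,\|\,W(\cdot\mid y)\big),\qquad
 (z_i,y_i)=\begin{cases}(1,0), & a_i=*,\\ (a_i,\,a_i\oplus u_i), & a_i\ne *.\end{cases}
\]
With $\psi_e$ the table of stream $e$, we have $I(z)=\min_u\sum_e\psi_e(u)$.
Recall that $\psi$ is submodular if
$\psi(u\wedge v)+\psi(u\vee v)\le\psi(u)+\psi(v)$ for all $u,v$.

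\begin{defn}
A set of types $F\subseteq\{0,1\}$ is \emph{removable} if no cost table ever
increases when all its coordinates with type in $F$ are reset to zero. The
library is \emph{attractive} if, for some removable $F$ and with these
coordinates fixed at zero, either all tables are submodular in the variables
$u_i$, or all tables are submodular in the variables $a_i\oplus u_i$.
\end{defn}

This condition is decided by finitely many linear inequalities among the
divergences of the individual channels.

We use two relaxations of $I(z)$. The local polytope relaxation $\LP(z)$,
which underlies tree-reweighted max-product~\cite{WJW05}, minimizes
$\sum_e\ex_{\mu_e}\psi_e$. Here $\mu_e$ is a law for the variables $u_i$,
$i\in e\setminus\{j\}$, and $x_i:=\mu_e(u_i=1)$ must not depend on $e$. The
relaxation $\SDP(z)$ also requires a positive semidefinite matrix $G$ with
\[
 G_{00}=1,\qquad G_{0i}=G_{ii}=x_i,\qquad
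 G_{il}=\mu_e(u_i=u_l=1)\quad\text{for } i,l\in e\setminus\{j\}.
\]
We have $\kappa\le\LP(z)\le\SDP(z)\le I(z)$, the first inequality coming from
a private stream of $j$. Both relaxations can be computed to any fixed
relative accuracy in polynomial time~\cite{GLS88}.

Our main results are the following.

\begin{thm}\label{thm:dich}
Assume $\hyp$. For every library $\Gamma$, the following are equivalent:
\begin{enumerate}[(i)]
\item $r^*(\Gamma)=1$;
\item $\LP(z)=I(z)$ for every network and every $z$ with $z_j=1$;
\item $\Gamma$ is attractive.
\end{enumerate}
The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) need no complexity
assumption.
\end{thm}

\begin{thm}\label{thm:price}
For every library $\Gamma$,
\[
 r^*(\Gamma)\ \le\ \sup\frac{I(z)}{\SDP(z)},
\]
where the supremum is over all networks and all $z$ with $z_j=1$. Under the
UGC and $\hyp$, equality holds.
\end{thm}

\begin{exa}\label{ex:or}
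Suppose a stream has law $f$ when at least one of its nodes has changed, and
law $g\ne f$ otherwise. Type $1$ is removable, because resetting a coordinate
of that type makes the cost zero. For pairs, the remaining nonconstant tables
are $\KL(f\|g)(1-u_1)$ and $\KL(g\|f)(u_1\vee u_2)$, and both are submodular.
So the model of~\cite{AN13a,AN13b} is attractive. For triples, the word
$(*,0,0)$ gives $\KL(f\|g)(1-u_1)(1-u_2)$. This table is not submodular, and
it keeps type $0$ out of every removable set. Hence $r^*>1$.
\end{exa}

\begin{exa}
A channel that depends on the parity of two nodes is attractive, with
$F=\emptyset$: its binary tables are nonnegative multiples of $u_1\oplus u_2$.
At the other extreme, take a channel on four nodes whose law is an injective
function of the number of changed nodes. The table of $(*,0,0,0)$ vanishes
exactly when $u_1+u_2+u_3=1$. Encode an instance of positive one-in-three
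satisfiability~\cite{Sch78} on $v$ variables, with $v^2$ streams per clause.
Then $I(z)\le Cv$ if it is satisfiable, and $I(z)\ge\kappa v^2$ if it is not.
Lemma~\ref{lem:red} below gives $r^*=\infty$ when $\hyp$.
\end{exa}

The upper bounds come from Algorithm~\ref{alg:block}, which turns any lower
bound $J$ on the Bayes rate into a valid approximate posterior. The empirical
log-likelihood need not be submodular even for an attractive library, so the
algorithm never optimizes it. It checks each stream separately, by the
typicality test used in Stein's lemma, and optimizes only the expected
log-likelihood.

\begin{algorithm}[t]
\caption{A valid approximate posterior $\gamh^n=1-e^{-L_n}$}\label{alg:block}
The inputs are rationals $\eps,\delta\in(0,1/2)$, an integer $h\ge0$, and a
function $J$ with $\kappa\le J(z)\le I(z)$ for $z_j=1$. Divide time into
consecutive blocks of lengths
$\ell_b:=\lceil C_1\eps^{-2}\log(Nb/\delta)\rceil$, $b\ge1$, where
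$C_1=C_1(\Gamma)$ is large. Start with $L=0$. At the end of block $b$:
\begin{enumerate}
\item Estimate each $z_i$ by maximum likelihood from one private stream of
node $i$ in this block.
\item Say that the block \emph{fits} $z$ if, for every stream $e$ and every
local state $y_e$,
\begin{align}\label{eq:fit}
 \sum_{t\in\text{block }b}\log\frac{W_e(X_e^t\mid z_e)}{W_e(X_e^t\mid y_e)}
 \ \ge\ (1-\eps)\,\ell_b\,D_e(z,y).
\end{align}
\item If the block does not fit $z$, or if $z_j=0$, set $L=0$. Otherwise let
$b_0$ be the least index such that blocks $b_0,\dots,b$ all fit $z$, and set
\begin{align}\label{eq:L}
 L=\Big[(1-\eps)J(z)\big(\ell_{b_0+1}+\dots+\ell_b-h\ell_b\big)
   -\log\big(b_0(b_0+1)\big)\Big]^+ .
\end{align}
\item Report $L_n=L$ until the next block ends.
\end{enumerate}
\end{algorithm}

\begin{prop}\label{prop:alg}
For every network and every $\lambda$, Algorithm~\ref{alg:block} has the
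following properties.
\begin{enumerate}[(a)]
\item It satisfies~\eqref{eq:valid} under $\pr_\lambda$ if $h=d$. One may
take $h=0$ if $\lambda\in\{1,\infty\}^V$, and $h=1$ if every channel is of
the kind in Example~\ref{ex:or}.
\item With $\pr_\lambda$-probability at least $1-\delta$, whenever $n_0\le n$
and $Z^{n_0}=Z^n=z$ with $z_j=1$,
\[
 L_n\ \ge\ (1-\eps)J(z)\Big(n-n_0-C(h+1)\eps^{-2}\log\frac{Nn}{\delta}\Big).
\]
\end{enumerate}
\end{prop}

With $h=d$ the algorithm is therefore valid under every prior. For a static
parameter, and for the change point model, it reaches its rate after a number
of observations that is logarithmic in the size of the network. It keeps
$O(N)$ counters and uses $O(N)$ operations per step, plus one evaluation of
$J$ each time the fitted state changes. The proof of
Proposition~\ref{prop:alg} applies unchanged to general densities with
sub-Gaussian log-likelihood ratios.

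The lower bounds concern high confidence: in the hard instances,
$\log(1/\alpha)$ grows polynomially with $N$. We claim no hardness for fixed
$\alpha$. The target also has large degree in these instances. This cannot be
avoided, since otherwise a minimizer in $I(z)$ differs from $z$ at boundedly
many nodes and can be found by enumeration.

\section{Multiple change points on graphs and hypergraphs}\label{sec:mcp}

Now let the $\lambda_i$ be independent and geometric with parameters
$\rho_i$. Let each stream switch from a law $g_e$ to a law $f_e\ne g_e$ at
the first change among its nodes. We call a library of such channels, with
largest arity $k\ge2$, a \emph{first-change library of order $k$}. The case
$k=2$ is the model of~\cite{AN13a,AN13b}. Streams shared by more than two
nodes were suggested in~\cite{RNEV10}.

\subsection{Mean-field message passing is not valid}

The approximate algorithm of~\cite{AN13a} replaces the posterior by the
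product of its marginals at each step. It can violate~\eqref{eq:valid} by an
arbitrarily large factor in the exponent, already on a single edge.

Take two nodes with $\rho_1=\rho_2=\rho=1/K$, where $K\ge19$. Let the private
streams change from Bernoulli$(1/3)$ to Bernoulli$(2/3)$, and the shared
stream from Bernoulli$(\frac1{K+1})$ to Bernoulli$(\frac K{K+1})$. Suppose
that $(X_1^t,X_2^t,X_{12}^t)=(1,0,1)$ at all times. The approximate posterior
odds $R_1,R_2$ start at zero and evolve by
\[
 a_1=\frac{2(R_1+\rho)}{1-\rho},\quad a_2=\frac{R_2+\rho}{2(1-\rho)},\qquad
 R_1'=a_1\frac{K(1+a_2)}{1+Ka_2},\quad R_2'=a_2\frac{K(1+a_1)}{1+Ka_1}.
\]
Since $R_1'\ge a_1$, we have $a_1\to\infty$. Since $R_2'\le a_2(1+1/a_1)$, it
follows that $\limsup a_2\le\rho/(1-2\rho)<2/K$. So eventually
$R_1'\ge(2K/3)R_1$, and node $1$ crosses the threshold $1-\alpha$ by time
$n=\log(1/\alpha)/\log(2K/3)+O_K(1)$. With probability at least
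$\rho\,10^{-n}$ we have $\lambda_2=1$, $\lambda_1>n$, and these data up to
time $n$. The false alarm probability is thus at least
$c_K\,\alpha^{\log10/\log(2K/3)}$, and the exponent tends to zero as $K$
grows.

\subsection{Optimal delay in polynomial time}

A rule $\tau$ has \emph{level} $\alpha$ if $\pr(\tau<\lambda_j)\le\alpha$.
Its \emph{delay} is $\ex(\tau-\lambda_j)^+$. Let $\OPT$ be the infimum of the
delays of all rules of level $\alpha$. Write $\beta:=\log(1/\alpha)$ and
$\rho:=\min_i\rho_i$. We assume that changes are rare, in the sense that
\begin{align}\label{eq:rare}
 \beta\ge2,\qquad \max_i\rho_i\le\frac1{N\beta^2}.
\end{align}
The relevant benchmark averages over the state of the network at the moment
$j$ changes:
\[
 \Tb:=\beta\;\ex\big[1/I(Z^{\lambda_j})\big].
\]

\begin{thm}\label{thm:mcp}
Let $\Gamma$ be a first-change library of order $k$. For each $\eps>0$ there
is a constant $C_\eps$, depending only on $\Gamma$ and $\eps$, such that for
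all networks, priors and levels satisfying~\eqref{eq:rare}:
\begin{enumerate}[(a)]
\item $|\OPT-\Tb|\le\eps\Tb+C_\eps\log(1/\rho)$;
\item a polynomial-time rule of level $\alpha$ has delay at most
$(k-1+\eps)\,\OPT+C_\eps\log(1/\rho)$.
\end{enumerate}
Under the UGC and $\hyp$, the factor $k-1$ is optimal:
\begin{enumerate}[(a)]
\setcounter{enumi}{2}
\item $r^*(\Gamma)=k-1$. Moreover, if $1\le r<k-1$, no rule of level $\alpha$
running in time polynomial in $N,n,\beta$ and $1/\rho$ has delay at most
$r\,\OPT+\mathrm{poly}(N,\log(1/\rho))$ on all instances
satisfying~\eqref{eq:rare}, even when all $\rho_i$ are equal.
\end{enumerate}
\end{thm}

For $k=2$, the rule in (b) is first-order optimal on every graph whenever
$\log(1/\rho)=o(\Tb)$, and $I(z)$ is the value of a minimum cut. For a fixed
prior and $\alpha\to0$, shared streams do not reduce the first-order delay of
a single node~\cite{AN13b}. For rare changes they do. At the center of a star
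with $\Delta$ leaves, $\Tb$ has order $\beta(\log\Delta)/\Delta$, whereas
private data give a delay of order at least $\beta$. Note also that (c) is a
statement about the Bayes risk, with both the change points and the data
drawn from the model.

We need the following bound, which is proved in Appendix~\ref{app:lower}.

\begin{prop}\label{prop:lower}
In the setting of Theorem~\ref{thm:mcp}, let $M:=\lceil\beta/\kappa\rceil$.
Every rule $\tau$ of level $\alpha$ satisfies
\[
 \ex\min\{(\tau-\lambda_j)^+,M\}\ \ge\ \Tb/(1+\eps)-C_\eps\log(1/\rho).
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:mcp}]
\emph{The relaxation.} We first show that
\begin{align}\label{eq:round}
 I(z)\le(k-1)\LP(z).
\end{align}
Take an optimal solution of the linear program and a uniform variable $U$ on
$[0,1]$. Set $u_i=0$ for nodes of type $1$, and $u_i=1\{U\le(k-1)x_i\}$ for
nodes of type $0$. Streams containing a node of type $1$ then cost nothing.
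Any other stream that avoids $j$ has a table $D\max_iu_i$. Its relaxed cost
is at least $D\max_ix_i$, and its expected rounded cost is at most $k-1$
times this. Any other stream that contains $j$ has a table $D\prod_i(1-u_i)$
with at most $k-1$ variables. Its relaxed cost is at least
$D(1-\sum_ix_i)^+$, which is at least its expected rounded cost
$D(1-(k-1)\max_ix_i)^+$. This proves~\eqref{eq:round}. By
Theorem~\ref{thm:price}, $r^*(\Gamma)\le k-1$.

\emph{Parts (a) and (b).} Run Algorithm~\ref{alg:block} with $h=1$ and
$\delta=\rho$, and let $\tau_1$ be the first time that $L_n\ge\beta+1$. Let
$\tau_0$ be Shiryayev's rule of level $\alpha/2$ based on one private stream
of $j$. By Proposition~\ref{prop:alg}(a), $\tau:=\tau_0\wedge\tau_1$ has
level $\alpha$. For $n\ge\lambda_j$, the posterior odds used by $\tau_0$ are
at least $\rho_j\prod_{t=\lambda_j}^n(f_j/g_j)(X_j^t)$. Hoeffding's
inequality therefore gives $\ex(\tau-\lambda_j-M')^+\le C$ for an integer
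$M'\le C(\beta+\log(1/\rho))$.

Consider the event on which the conclusion of Proposition~\ref{prop:alg}(b)
holds, $\lambda_j\le\rho^{-2}$, and no node changes in
$(\lambda_j,\lambda_j+M']$. For $n\le\rho^{-2}+M'$,
condition~\eqref{eq:rare} gives $\log(Nn/\delta)\le C\log(1/\rho)$. So on
this event
\[
 \min\{\tau-\lambda_j,M'\}\le
 \frac{\beta}{(1-\eps)J(Z^{\lambda_j})}+C_\eps\log(1/\rho).
\]
The complement has probability at most $\min\{1,2\rho+M'/\beta^2\}$, and $M'$
times this number is at most $C\log(1/\rho)$. Hence
\[
 \ex(\tau-\lambda_j)^+\le
 \frac{\beta}{1-\eps}\,\ex\big[1/J(Z^{\lambda_j})\big]+C_\eps\log(1/\rho).
\]
Taking $J=I$ and using Proposition~\ref{prop:lower} gives (a). Taking a
polynomial-time $J\ge(1-\eps)\LP$ and using~\eqref{eq:round} gives (b). In
both cases we rescale $\eps$.

\emph{Part (c).} We may assume $k\ge3$. Let $H$ be a $(k-1)$-uniform
hypergraph on $v$ vertices, with minimum vertex cover of size $\nu$. By the
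theorem of Khot and Regev~\cite{KR08}, under the UGC it is NP-hard to
distinguish $\nu\le A$ from $\nu\ge sA$, for each fixed $s\in(1,k-1)$. By
taking disjoint copies, we may assume that $A$ and $v$ are large.

Replace each vertex by $K$ clones, each with one private stream, and add a
target $j$ with $K$ private streams. Use the same private channel throughout,
and put $D_0:=\KL(g\|f)$ and $D_1:=\KL(f\|g)$ for this channel. For every
edge of $H$ and every choice of one clone of each of its vertices, attach
$\lceil D_0/\kappa\rceil$ streams of arity $k$ to these clones and $j$.

Suppose that $K_i$ clones of vertex $i$ are unchanged in the state $z$. As
type $1$ is removable, an optimal alternative switches $j$ off and switches
on a set of unchanged clones, at cost $D_0$ each. An edge of unchanged clones
that misses this set costs at least $D_0$, so we may assume that there is no
such edge. The vertices all of whose unchanged clones are switched on then
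form a cover of $H$. Conversely, each cover of $H$ gives such a set. Therefore
\begin{align}\label{eq:cover}
 KD_1+D_0\,\nu\min_iK_i\ \le\ I(z)\ \le\ KD_1+D_0\,\nu\max_iK_i .
\end{align}
With $K=K_i=1$ this reads $I(z)=D_1+D_0\nu$, and Lemma~\ref{lem:red} gives
$r^*(\Gamma)\ge k-1$.

For the delay, take $K=v^7$, let $\beta$ be a large power of $N$, and let all
$\rho_i$ equal $\rho=1/(N\beta^2)$. Given $\lambda_j$, each $K_i$ is binomial
with parameters $K$ and $p:=(1-\rho)^{\lambda_j}$. By Chebyshev's inequality,
$\max_i|K_i/K-p|\le v^{-2}$ outside an event of probability at most $v^{-2}$.
Also, $p$ can be coupled with a uniform variable $U$ so that
$(1-\rho)U\le p\le U$. Since $K/I(z)$ lies between $c/v$ and $C$,
\eqref{eq:cover} yields
\begin{align}\label{eq:phi}
 \frac{K\Tb}{\beta}=\big(1+O(1/v)\big)\,\phi(\nu),\qquad
 \phi(\nu):=\int_0^1\frac{dx}{D_1+D_0\nu x}
 =\frac{\log(1+D_0\nu/D_1)}{D_0\nu}.
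\end{align}
The function $\phi$ is decreasing, and $\phi(A)/\phi(sA)\to s$ as
$A\to\infty$.

Suppose that a rule $\tau$ as in (c) exists, and choose $s\in(r,k-1)$. Since
$\Tb\ge c\beta/N$, we can choose the power defining $\beta$ so that all
additive error terms are at most $\eps\Tb$. By (a) and
Proposition~\ref{prop:lower},
\[
 (1-2\eps)\Tb\ \le\ \ex\min\{(\tau-\lambda_j)^+,M\}\ \le\ r(1+3\eps)\Tb .
\]
This expectation can be estimated to relative accuracy $\eps$ by simulating
the model and the rule polynomially many times. Each run may be cut off at
time $\rho^{-2}+M$, at an expected cost of at most $M\rho\le C$. For small
$\eps$, \eqref{eq:phi} shows that the estimate distinguishes $\nu\le A$ from
$\nu\ge sA$. This contradicts $\hyp$.
\end{proof}

\section{Proof of Theorems~\ref{thm:dich} and~\ref{thm:price}}
\label{sec:proof:main}

For $s>1$, let $\Gap(s)$ be the following promise problem. Given a network
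over $\Gamma$, a state $z$ with $z_j=1$ and a rational $A\ge\kappa$, decide
whether $I(z)\le A$ or $I(z)\ge sA$.

\begin{lem}\label{lem:red}
If $\Gap(s)$ is NP-hard and $\hyp$, then $r^*(\Gamma)\ge s$.
\end{lem}

\begin{lem}\label{lem:gadget}
If $\Gamma$ is not attractive, then $\Gap(s)$ is NP-hard for some $s>1$.
\end{lem}

These lemmas are proved in Sections~\ref{sec:proof:red}
and~\ref{sec:proof:gadget}. Together they give (i)$\Rightarrow$(iii) in
Theorem~\ref{thm:dich}.

For (iii)$\Rightarrow$(ii), take an optimal solution $(\mu_e)$ of the linear
program and reset the variables with type in $F$ to zero. The solution stays
feasible, and its cost does not increase. Let $w_i$ denote the remaining
variables, in the coordinates in which the tables are submodular.
Submodularity is preserved when a node is repeated in a stream. Replace each
$w_i$ by $1\{U\le\ex w_i\}$, with a single uniform variable $U$. Among all
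laws with given means, this coupling minimizes the expectation of every
submodular function~\cite{Lov83}. We obtain a random assignment with expected
cost at most $\LP(z)$, so $I(z)\le\LP(z)$.

Next, let $R$ be either $\LP$ or $\SDP$. In polynomial time we can compute
$J\ge\kappa$ with $(1-\eps)R\le J\le R$. Run Algorithm~\ref{alg:block} with
this $J$ and $\delta=1/3$. It takes polynomial time, because~\eqref{eq:fit}
reduces to a comparison of products of rationals, and $L$ may be rounded
down. By Proposition~\ref{prop:alg}, it is valid and has loss at most
$(1-\eps)^{-3}\sup I/R$. This gives (ii)$\Rightarrow$(i) and the inequality
in Theorem~\ref{thm:price}.

For the reverse inequality we use Raghavendra's theorem~\cite{Rag08}, in the
following form. Fix a finite domain and a finite family of real cost
functions on it. Suppose that some weighted instance has optimal average cost
$o$, and that its basic semidefinite relaxation has value at most $o'$. Then,
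under the UGC and for every $\eta>0$, it is NP-hard to distinguish instances
with optimal average cost at most $o'+\eta$ from those with optimal average
cost at least $o-\eta$. The basic relaxation asks for local laws $\mu_e$
whose one- and two-variable probabilities are the inner products of a unit
vector $v_0$ and vectors $v_{i,a}$, one for each variable $i$ and value $a$.

Take a network and a state with $I(z)/\SDP(z)>s>1$, and put $o:=I(z)/N$ and
$o':=\SDP(z)/N$. To keep track of types, pass to the domain $\{0,1\}^2$, with
components numbered $0$ and $1$. Let each $\psi_e$ read component $z_i$ of
variable $i$. The optimal average cost is still $o$. If $v_0,v_i$ are Gram
vectors for an optimal matrix $G$, set $v_{i,(1,1)}=v_i$,
$v_{i,(0,0)}=v_0-v_i$, and set the other two vectors to zero. This shows that
the basic relaxation has value at most $o'$.

Conversely, any instance built from these functions becomes a network when
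each variable is split into a node of type $0$ and a node of type $1$, with
one common target $j$. Replace a term of weight $w$ by $\lceil Kw\rceil$
streams, and give every node a private stream. If $K$ is a large enough
multiple of the size of the instance, rounding and private streams add
between $0$ and $\eta K$ to the cost. It is thus NP-hard to distinguish
$I\le K(o'+2\eta)$ from $I\ge K(o-\eta)$. For small $\eta$ this shows that
$\Gap(s)$ is NP-hard, and Lemma~\ref{lem:red} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:red}}\label{sec:proof:red}

Suppose that a valid polynomial-time algorithm has loss at most $r<s$, and
write $s/r=1+2\xi$. Given an instance of $\Gap(s)$, simulate $n\ge p(N)$
steps under $\pr_z$. Declare that $I(z)$ is large if $L_n\ge(1+2\xi)nA$. If
$I(z)\ge sA$, this happens with probability at least $2/3$.

Now let $I(z)\le A$, and let $y$ attain the minimum in $I(z)$. The state $y$
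has prior mass $2^{-d}$ and $y_j=0$. Validity therefore gives
$\pr_y(L_n\ge x)\le2^de^{-x}$. Under $\pr_z$, the log-likelihood ratio
$\Lambda$ of $z$ against $y$ has mean at most $nA$ and variance at most
$CnN$. By a change of measure and Chebyshev's inequality,
\begin{align*}
 \pr_z\big(L_n\ge(1+2\xi)nA\big)
 &\le\pr_z\big(\Lambda>(1+\xi)nA\big)
   +e^{(1+\xi)nA}\,\pr_y\big(L_n\ge(1+2\xi)nA\big)\\
 &\le\frac{CN}{\xi^2\kappa^2n}+2^de^{-\xi\kappa n}.
\end{align*}
This is below $1/3$ for $n$ polynomial in $N$. So $\Gap(s)$ is solvable in
randomized polynomial time, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:gadget}}\label{sec:proof:gadget}

The argument follows the method of cores and expressibility
in~\cite{CCJK06,TZ16}. We give it in full because our costs are irrational,
our variables have types, and we need a constant-factor gap.

A union of removable sets is removable, so there is a largest one, $F$. Call
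the other types \emph{free}. There is a free type, since otherwise $\Gamma$
would be attractive. Say that a function of typed variables is
\emph{expressible} if, up to an additive constant, it is the minimum over
auxiliary variables of a nonnegative real combination of cost tables, applied
to variables of the right types. Expressible functions are closed under
nonnegative combinations, identification of variables of the same type, and
minimization. Private streams express $u\mapsto u$ for both types. By adding
a large multiple of this function, we can fix an auxiliary variable at zero.

\emph{Step 1: every unary function of a free variable is expressible.}
Let $p$ range over binary vectors with one coordinate per free type. For an
argument $u$ of a table, let $p\cdot u$ be obtained by multiplying each free
coordinate by the entry of $p$ for its type, and setting the other
coordinates to zero. For each table $\psi$ and each fixed $u$, the function
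$p\mapsto\psi(p\cdot u)$ is expressible.

We claim that some nonnegative combination $\Psi$ of these functions has
$p=\one$ as its only minimizer. If not, apply the minimax theorem to the
matrix with entries $\psi(p\cdot u)-\psi(\one\cdot u)$, with rows $(\psi,u)$
and columns $p\ne\one$. It gives a law $\omega$ on $\{p\ne\one\}$ such that
\[
 \ex_{p\sim\omega}\,\psi(p\cdot u)\le\psi(\one\cdot u)\le\psi(u)
 \qquad\text{for all }\psi\text{ and }u,
\]
where the second inequality holds because $F$ is removable. Iterate this with
independent samples from $\omega$. Their coordinatewise product converges
almost surely to the coordinatewise minimum $p^*\ne\one$ of the support of
$\omega$. Hence $\psi(p^*\cdot u)\le\psi(u)$ for all $\psi$ and $u$. This
exhibits a removable set larger than $F$, and the claim follows.

Minimizing $\Psi$ over its other coordinate, if there is one, gives a
strictly decreasing unary function for each free type. Together with
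$u\mapsto u$, it generates all unary functions. In particular, free variables
can be fixed at either value.

\emph{Step 2: $1\{u=v\}$ is expressible for two variables of the same type.}
Restrict a table to two free coordinates $u,v$, fixing the other free
coordinates arbitrarily and the rest at zero. The restriction $\chi$ is
expressible. Put
\[
 \Delta:=\chi(1,1)+\chi(0,0)-\chi(1,0)-\chi(0,1).
\]
Up to unary terms, $\chi$ equals $\Delta uv$. So we can express $1\{u=v\}$ if
$\Delta>0$, and $1\{u\ne v\}$ if $\Delta<0$.

A function on a cube is submodular exactly when all its two-variable
restrictions have $\Delta\le0$. Since $\Gamma$ is not attractive,
submodularity fails in both coordinate systems. Failure in the variables
$u_i$ gives a restriction with $\Delta>0$. Failure in the variables
$a_i\oplus u_i$ gives a restriction that has either equal types and
$\Delta>0$, or different types and $\Delta<0$. If one of these two
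restrictions has equal types, we are done. Otherwise, with $u,v$ of type $0$
and $w$ of type $1$, use
\[
 1\{u=v\}=\min_w\big(1\{u=w\}+1\{v\ne w\}\big).
\]

\emph{Step 3: reduction from maximum cut.}
We now have a fixed weighted gadget whose minimum over its auxiliary
variables is $A_0+1\{u=v\}$. Here $A_0\ge0$, because tables are nonnegative.
Multiply its weights by an integer $K$, round them up to integer
multiplicities, and add a private stream at each of its nodes and at $j$. The
last two operations change the cost of any assignment by at most a constant
$C_0$ that does not depend on $K$.

Let $H$ be a graph with $m$ edges and no isolated vertices. Let $\nu$ be the
least number of edges left uncut by a bipartition. Place a copy of the gadget
on each edge, with fresh auxiliary nodes and a common target $j$, and let $z$
assign each node its type. Then
\[
 \big|I(z)-K(A_0m+\nu)\big|\le C_0m .
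\]
There are constants $0<s_1<s_2$ such that it is NP-hard to distinguish
$\nu\le s_1m$ from $\nu\ge s_2m$~\cite{Has01}. Fix $K>3C_0/(s_2-s_1)$. In the
two cases the values of $I(z)$ are then separated by a constant factor
greater than one. \qed

\section{Proof of Proposition~\ref{prop:alg}}\label{sec:proof:alg}

By~\eqref{eq:fit} for the private streams, a block can fit only the state
estimated in the first step of the algorithm.

\subsection{Validity}

Suppose that stream $e$ has law $W_e(\cdot\mid y_e)$ throughout block $b$.
The likelihood ratio in~\eqref{eq:fit} then has mean one. By Markov's
inequality, the stream passes the test for $z$ in that block with probability
at most
\begin{align}\label{eq:markov}
 \exp\{-(1-\eps)\,\ell_b\,D_e(z,y)\}.
\end{align}
Given $\lambda$, these tests are independent across streams and blocks.

Fix $x>0$ and $b_0$, and condition on the data up to the end of block $b_0$.
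Suppose that this block fits a state $z$ with $z_j=1$. Let $b$ be the first
index at which~\eqref{eq:L}, with this $b_0$ and $z$, is at least $x$. It is
determined by $b_0$ and $z$. A run starting at $b_0$ can give $L_n\ge x$ at a
time $n<\lambda_j$ only if block $b$ ends before $\lambda_j$ and blocks
$b_0+1,\dots,b$ all fit $z$. We show that this has conditional probability at
most
\begin{align}\label{eq:run}
 \exp\big\{-(1-\eps)I(z)(\ell_{b_0+1}+\dots+\ell_b-h\ell_b)\big\}.
\end{align}
Since $J\le I$, this is at most $e^{-x}/(b_0(b_0+1))$, and summing over $b_0$
proves (a).

The true state is constant on all but at most $d$ of these blocks, and on all
of them if $\lambda\in\{1,\infty\}^V$. Each such constant state $y$ has
$y_j=0$, so $\sum_eD_e(z,y)\ge I(z)$. Block lengths are nondecreasing.
Multiplying the bounds~\eqref{eq:markov} therefore gives~\eqref{eq:run} with
$h=d$ and $h=0$, respectively.

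For a first-change library we can also use the blocks that contain changes.
For $b_0<b'<b$, let $y$ be the true state at the end of block $b'$. A stream
with $D_e(z,y)>0$ is of one of two kinds.
\begin{itemize}
\item It has changed under $z$ but not under $y$. Then it has law $g_e$
throughout block $b'$, and we apply~\eqref{eq:markov} in that block.
\item It has changed under $y$ but not under $z$. Then it has law $f_e$
throughout block $b'+1$, and we apply~\eqref{eq:markov} in that block.
\end{itemize}
The kind of a stream is determined by $z$. So no pair of a stream and a block
is used twice as $b'$ varies. Each $b'$ contributes at least
$(1-\eps)\ell_{b'}I(z)$ to the exponent, which gives~\eqref{eq:run} with
$h=1$.

\subsection{Rate of convergence}

Suppose that the true state is $z$ throughout block $b$. If $D_e(z,y)=0$,
both sides of~\eqref{eq:fit} vanish. Otherwise $D_e(z,y)\ge\kappa$, and by
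Hoeffding's inequality~\eqref{eq:fit} fails with probability at most
$\exp(-c\eps^2\ell_b)$. There are at most $CN$ inequalities, so for large
$C_1$ the block fails to fit $z$ with probability at most $\delta/(2b^2)$.
Thus, with probability at least $1-\delta$, every block with a constant state
fits that state.

Work on this event. Every block that meets $[1,n]$ has index at most $n$ and
length at most $\ell_n$. If $n-n_0\le3\ell_n$, the bound in (b) is trivial
for large $C$. Otherwise, the blocks contained in $[n_0,n]$ all fit $z$, they
include the last completed block, and their total length is at least
$n-n_0-2\ell_n$. Hence
\[
 L_n\ge(1-\eps)J(z)\big(n-n_0-(h+3)\ell_n\big)-2\log(n+1).
\]
Since $J(z)\ge\kappa$, the last term can be absorbed into the constant. This
proves (b). \qed

\appendix

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We use a change of measure in the manner of Lai~\cite{Lai98}. Exponentially
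many configurations may be sent to the same alternative, and the private
streams pay for this multiplicity.

Type $1$ is removable. So for each $z$ with $z_j=1$ we can fix a minimizer
$y$ in $I(z)$ that switches $j$ off and switches on a set $S=S(z)$ of
unchanged nodes. The private streams give $|S|+1\le I(z)/\kappa$. Put
\[
 m=m(z):=\Big\lfloor\frac{\beta}{(1+\eps)I(z)}
   -\frac2\kappa\log\frac1\rho\Big\rfloor .
\]
Then $m\le M$ and
\begin{align}\label{eq:m}
 e^{(1+\eps)mI(z)}\le\alpha^{-1}\rho^{2|S|+2}.
\end{align}

A \emph{cell} $B$ is an event of the following form. It specifies
$\lambda_j=t$, a state $z=Z^t$ with $m(z)\ge1$, and the change times of the
nodes with $z_i=1$. It also requires $\lambda_i\ge t+m$ for all other nodes.
Distinct cells are disjoint. Let $B'$ be obtained from $B$ by requiring
instead that $\lambda_j\ge t+m$ and that $\lambda_i=t$ for $i\in S$. The
geometric priors and~\eqref{eq:rare} give
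\begin{align}\label{eq:prior}
 \pr(B)\le(1-\rho_j)^{-M}\rho^{-|S|}\,\pr(B')\le C\rho^{-|S|}\,\pr(B').
\end{align}

Let $E_B:=\{t\le\tau<t+m\}$. The laws of the data given $B$ and given $B'$
agree before time $t$. For the next $m$ steps they correspond to the constant
states $z$ and $y$. Given $B$, their log-likelihood ratio has mean $mI(z)$.
Its variance is at most $CmI(z)$, because at most $I(z)/\kappa$ streams
contribute to it. Chebyshev's inequality, \eqref{eq:m} and~\eqref{eq:prior}
give
\begin{align}\label{eq:cell}
 \pr(B\cap E_B)\le\frac{C}{\eps^2m}\,\pr(B)
   +C\alpha^{-1}\rho^{|S|+2}\,\pr(B'\cap E_B).
\end{align}

Each event $B'\cap E_B$ is a false alarm. For a given outcome
$(\lambda,\tau)$, a cell $B$ such that $B'\cap E_B$ contains it is determined
by $t$ and $S$. There are at most $M$ choices of $t$, since
$\tau-M<t\le\tau$. Also $\sum_{S\subseteq V}\rho^{|S|}=(1+\rho)^d\le e$. The
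last terms in~\eqref{eq:cell} therefore sum, over all cells, to at most
$CM\rho^2$.

On $B$, the delay is at least $m$ unless $E_B$ or a false alarm occurs. Hence
\[
 \ex\min\{(\tau-\lambda_j)^+,M\}\ \ge\
 \sum_Bm\,\pr(B)-C\eps^{-2}-CM^2\rho^2-M\alpha .
\]
The last two terms are bounded by $C$. Given $\lambda_j$ and
$Z^{\lambda_j}$, another change occurs within $M$ steps with probability at
most $M\sum_i\rho_i\le M/\beta^2$. Thus
\[
 \sum_Bm\,\pr(B)\ \ge\ \ex\,m(Z^{\lambda_j})^+-M^2/\beta^2\ \ge\
 \frac{\Tb}{1+\eps}-C\log\frac1\rho ,
\]
and the proposition follows. \qed

\end{document}
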